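\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathcal P}}
\newcommand{\ve}{{\varepsilon}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}

\title[$k$-NN rule and Nagata dimension: a short proof]{Universal consistency of the $k$-NN rule and Nagata dimension: a short proof of necessity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pestov has proved that if the $k$ nearest neighbour classifier is universally consistent in a complete separable metric space, then the space is sigma-finite dimensional in the sense of Nagata. We give a short self-contained proof of the full form of his theorem, which covers every sequence $k_n=o(n)$ and every way of breaking ties. One application of the Baire category theorem gives a probability measure under which a random point is, with overwhelming probability, closer to a small finite set than to a second, independent random point. Placing atoms of the opposite label on a sequence of such sets defeats the classifier. No recursive construction is needed, and the only statistical tools are the law of large numbers and a union bound.
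\end{abstract}

\maketitle

\section{Introduction}

Stone \cite{stone} showed in 1977 that the $k$ nearest neighbour rule is universally consistent in Euclidean space: whatever the distribution of the labelled data, its error tends to the Bayes error when $n,k\to\infty$ and $k/n\to0$. The rule makes sense in any metric space, but Stone's theorem does not always survive. C\'erou and Guyader \cite{CG} tied the question to the differentiation of measures, which Preiss \cite{preiss83} had earlier tied to a metric dimension going back to Nagata \cite{nagata}. The circle was closed by Pestov \cite{pestov}, with the following outcome.

\begin{thrm}\label{th:equivalences}
Each of the following properties of a complete separable metric space $\Omega$ implies the other two.
\begin{enumerate}
\item The $k$-NN rule, with distance ties broken uniformly at random, is universally consistent in $\Omega$.
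\item The strong Lebesgue--Besicovitch property holds: if $\mu$ is a locally finite Borel measure on $\Omega$ and $f\in L^1(\mu)$, then
\[\lim_{r\downarrow0}\frac1{\mu(B_r(x))}\int_{B_r(x)}f\,d\mu=f(x)\quad\mbox{for $\mu$-a.e. }x.\]
\item $\Omega$ is sigma-finite dimensional in the sense of Nagata.
\end{enumerate}
\end{thrm}

The implication supplied by \cite{pestov} is (1)$\Rightarrow$(3). It follows from the main theorem of that article, which is contained in the case $p=1/2$ of the next statement. Our purpose is to give it a simpler proof.

\begin{thrm}\label{th:main}
Suppose that a complete separable metric space $\Omega$ is not sigma-finite dimensional in the sense of Nagata. Let $(k_n)$ be any sequence of positive integers with $k_n/n\to0$, and let $0<p<1$. Then there are a Borel probability measure $\mu$ on $\Omega$ and a Borel regression function $\eta\colon\Omega\to\{0,1\}$, with $\mu\{\eta=0\}=p$, such that the error $\ell(g_n)$ of the $k_n$-NN classifier satisfies
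\[\limsup_{n\to\infty}\E\,\ell(g_n)\geq p,\]
however ties are broken. In particular, $\ell(g_n)$ does not converge in probability to the Bayes error, which is zero, and the $k$-NN rule is not universally consistent in $\Omega$.
\end{thrm}

The only earlier proof known to me is the one in \cite[Sections 3 and 4]{pestov}, which generalizes an example of Preiss \cite{preiss79} in Hilbert space. It uses two recursions. The first places two families of points and a family of radii along an infinite tree, subject to a list of nesting and separation conditions. The second chooses the branching numbers of the tree and the sample sizes alternately, by means of the Chernoff bound and a count of crowded balls. The diffuse part of $\mu$ is obtained as a limit in the transportation distance, and the nearest neighbours of a point are then located in the tree.

We replace all this by the study of one number: the probability $q(\lambda,H)$ that a random point with law $\lambda$ is at least as close to an independent copy of itself as it is to a finite set $H$. Smallness of $q$ is an open condition on $\lambda$. So, by the Baire theorem, it is enough to perturb a finitely supported measure once, at a single scale, and different scales never have to be compared (Proposition \ref{p:key}). The sample sizes are fixed beforehand, from $(k_n)$ and $p$ alone. The atoms are added last, and their mutual position does not matter. They all carry the label $1$, and we show that with high probability \emph{none} of the $k_n$ nearest neighbours carries the label $0$.

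Several ingredients are borrowed. The idea of letting atoms at the common points of many balls outvote a diffuse measure comes from Preiss's example \cite{preiss79}, as adapted to the $k$-NN rule in \cite{CKP,pestov}. The two lemmas of Section \ref{s:nagata} are known (see \cite{preiss83} and \cite[Section 3]{pestov}), and we prove them in full. Category arguments in spaces of measures are classical; see for instance \cite{genyuk}. As I recall it, though I have not rechecked this, Preiss's proof of (2)$\Rightarrow$(3), sketched in \cite{preiss83} and expanded in \cite[Section 1.4]{kumari}, is also such an argument. What is offered as new is Proposition \ref{p:key} and the reduction of Theorem \ref{th:main} to it.

Section \ref{s:prelim} fixes the setting and lists the textbook facts we use. The proof occupies Sections \ref{s:nagata} and \ref{s:measure}. Section \ref{s:1NN} records what it gives for the $1$-NN classifier and for other ways of voting.

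\section{Preliminaries}\label{s:prelim}

\subsection{General setting}
Throughout, $(\Omega,\rho)$ is a complete separable metric space, $B_r(x)$ is the open ball of radius $r$ about $x$, and $\rho(x,H)$ is the distance from $x$ to a set $H$.

A learning problem is a pair $(\mu,\eta)$ describing a random element $(X,Y)$ of $\Omega\times\{0,1\}$: the law of $X$ is $\mu$, and $\eta(x)=P[Y=1\mid X=x]$. The sample $(X_1,Y_1),\ldots,(X_n,Y_n)$ consists of independent copies of $(X,Y)$ and is independent of $(X,Y)$. To classify a point $x$, the $k_n$-NN rule orders the sample by non-decreasing distance from $x$ and returns the majority label, $g_n(x)$, of the first $k_n$ terms. Ties in the ordering and in the vote may be resolved by any measurable procedure, randomized or not.

The error $\ell(g_n)$ is the conditional probability that $g_n(X)\neq Y$, given the sample and the randomization. Thus $\E\,\ell(g_n)=P[g_n(X)\neq Y]$. Since $0\leq\ell(g_n)\leq 1$, the error tends to zero in probability if and only if its expectation tends to zero. The Bayes error is the least error of any classifier. If $\eta$ takes only the values $0$ and $1$, then $Y=\eta(X)$ almost surely and the Bayes error is zero.

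\subsection{The space of measures}\label{ss:weak}
For a non-empty complete separable metric space $Z$, let $\Prob(Z)$ be the set of Borel probability measures on $Z$ with the topology of weak convergence. We use three standard facts.
\begin{enumerate}
\item[(a)] $\Prob(Z)$ is completely metrizable \cite[Ch.~II, Theorems 6.2 and 6.5]{parth}. Hence, by the Baire theorem, a countable intersection of dense open subsets of $\Prob(Z)$ is dense.
\item[(b)] The finitely supported measures are dense in $\Prob(Z)$ \cite[Ch.~II, Theorem 6.3]{parth}.
\item[(c)] If $F\subseteq Z\times Z$ is closed and $\ve>0$, then $\{\lambda\colon(\lambda\otimes\lambda)(F)<\ve\}$ is open in $\Prob(Z)$. This is the portmanteau theorem combined with the continuity of $\lambda\mapsto\lambda\otimes\lambda$ \cite[Theorems 2.1 and 2.8]{bill}.
\end{enumerate}

\subsection{Implications (3)$\Rightarrow$(2)$\Rightarrow$(1)}
These two implications in Theorem \ref{th:equivalences} are earlier results, and they play no part in the proof of Theorem \ref{th:main}. The first was announced by Preiss \cite{preiss83} and proved in detail by Assouad and Quentin de Gromard \cite{AQ}. The second is due to C\'erou and Guyader \cite{CG}, whose differentiation hypothesis must be read in the almost everywhere sense, as in (2); see \cite[Section 2.3]{pestov}. Together with Theorem \ref{th:main} they give Theorem \ref{th:equivalences}, exactly as in \cite{pestov}.

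\section{Nagata dimension}\label{s:nagata}

\begin{dfntn}[\cite{preiss83,pestov}]
A set $A\subseteq\Omega$ has \emph{finite Nagata dimension in $\Omega$} if there are an integer $\delta\geq0$ and a scale $s>0$ with the following property. From any finite family of closed balls with centres in $A$ and radii $<s$, one can extract a subfamily which covers all the centres and covers no point of $\Omega$ more than $\delta+1$ times. The space $\Omega$ is \emph{sigma-finite dimensional} if it is a countable union of such sets.
\end{dfntn}

We only need the following configuration, which appears whenever the dimension is infinite.

\begin{dfntn}
A finite set $S\subseteq\Omega$ is a \emph{star} with \emph{hub} $z\in\Omega$ if
\[\rho(x,z)<\rho(x,x')\quad\mbox{for all distinct }x,x'\in S.\]
\end{dfntn}

\begin{lmm}\label{l:star}
If $A$ does not have finite Nagata dimension in $\Omega$, then for every $m\geq2$ it contains a star of $m$ points (whose hub need not lie in $A$).
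\end{lmm}

\begin{proof}
By assumption, there is a finite family of closed balls centred in $A$ such that any subfamily covering all the centres covers some point at least $m$ times. Run through the family in order of non-increasing radius, keeping a ball if its centre lies in none of the balls kept before. The kept balls cover all the centres, so some $m$ of them share a point $z$. The distance between the centres of two kept balls exceeds the radius of the earlier one, and hence both radii. Therefore the centres of these $m$ balls form a star with hub $z$.
\end{proof}

\begin{lmm}\label{l:kernel}
If $\Omega$ is not sigma-finite dimensional, then there is a non-empty closed set $\Upsilon\subseteq\Omega$ such that $\Upsilon\cap B_r(y)$ contains a star of $m$ points whenever $y\in\Upsilon$, $r>0$ and $m\geq2$.
\end{lmm}

\begin{proof}
Call a set \emph{small} if it is covered by countably many sets of finite Nagata dimension in $\Omega$. Let $O$ be the union of all small open sets. By separability, $O$ is the union of countably many of them, so it is small. Thus the closed set $\Upsilon=\Omega\setminus O$ is non-empty. If $y\in\Upsilon$, then $B_r(y)$ is not small. As $B_r(y)\subseteq O\cup(\Upsilon\cap B_r(y))$, the set $\Upsilon\cap B_r(y)$ is not small either, and Lemma \ref{l:star} applies to it.
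\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{s:measure}

From now on $\Omega$ is not sigma-finite dimensional.

\subsection{The category argument}
For $\lambda\in\Prob(\Omega)$ and a non-empty finite set $H\subseteq\Omega$, put
\[q(\lambda,H)=(\lambda\otimes\lambda)\{(x,x')\colon\rho(x,x')\leq\rho(x,H)\}.\]
The set of pairs in braces is closed and contains the diagonal.

\begin{prpstn}\label{p:key}
For every sequence $(\ve_j)_{j\geq1}$ of positive numbers, there are $\lambda\in\Prob(\Omega)$ and sets $H_j\subseteq\Omega$ with $1\leq\abs{H_j}\leq j$ such that
\[q(\lambda,H_j)<\ve_j\quad\mbox{for infinitely many }j.\]
\end{prpstn}

\begin{proof}
Take $\Upsilon$ from Lemma \ref{l:kernel}, and regard measures on $\Upsilon$ as measures on $\Omega$. For $N\geq1$, let $U_N$ be the set of those $\lambda\in\Prob(\Upsilon)$ for which $q(\lambda,H)<\ve_j$ for some $j\geq N$ and some $H\subseteq\Omega$ with $1\leq\abs H\leq j$. By \ref{ss:weak}(c), $U_N$ is a union of open sets, and so it is open.

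We claim that $U_N$ is dense. By \ref{ss:weak}(b), it suffices to approximate a probability measure $\nu=\sum_{i=1}^l w_i\delta_{y_i}$ with distinct $y_i\in\Upsilon$. Put $j=\max\{N,l\}$ and fix $m\geq2$ with $1/m<\ve_j$. Let $r>0$ be so small that the points $y_i$ are more than $4r$ apart. For each $i$ choose a star $S_i\subseteq\Upsilon\cap B_r(y_i)$ of $m$ points, with hub $z_i$. Let $H=\{z_1,\ldots,z_l\}$, and let $\nu_r$ give mass $w_i/m$ to each point of $S_i$, $i=1,\ldots,l$.

A point $x\in S_i$ is strictly closer to $z_i$ than to any other point of $S_i$. In particular $\rho(x,z_i)<2r$, whereas all points of the other stars are more than $2r$ away from $x$. So $\rho(x,H)<\rho(x,x')$ for any two distinct points $x,x'$ of $\bigcup_iS_i$. Only the diagonal contributes to $q(\nu_r,H)$, and
\[q(\nu_r,H)=\sum_{i=1}^l\frac{w_i^2}m\leq\frac1m<\ve_j.\]
Hence $\nu_r\in U_N$. No mass has been moved by more than $r$, so $\nu_r\to\nu$ weakly as $r\to0$. This proves the claim.

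By \ref{ss:weak}(a), there is $\lambda\in\bigcap_NU_N$. For this $\lambda$, a set $H_j$ as required exists for infinitely many $j$. For the remaining $j$, let $H_j$ be any singleton.
\end{proof}

\subsection{The construction of the learning problem $(\mu,\eta)$}
Put $a_j=(1-p)2^{-j}/j$ for $j\geq 1$, and let $\mathrm{Bin}(n,a)$ denote a binomial random variable. Since $k_n/n\to0$, the weak law of large numbers gives, for each $j$, an integer $n_j\geq j$ with
\begin{equation}\label{eq:nj}
P[\mathrm{Bin}(n_j,a_j)<k_{n_j}]<\frac1j.
\end{equation}
Apply Proposition \ref{p:key} with $\ve_j=1/(jn_j)$. We obtain a measure $\lambda$, sets $H_j$, and an infinite set $J$ of indices such that
\begin{equation}\label{eq:q}
n_j\,q(\lambda,H_j)<\frac1j\quad\mbox{for }j\in J.
\end{equation}
The measure $\lambda$ has no atoms, because $\lambda(\{x\})^2\leq q(\lambda,H_j)<1/j$ for all $x\in\Omega$ and $j\in J$. So the countable set $D=\bigcup_jH_j$ is $\lambda$-null. Let $u_j$ be the uniform probability measure on $H_j$, and define
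\[\mu=p\lambda+(1-p)\sum_{j=1}^\infty2^{-j}u_j,\qquad\eta=\chi_D,\]
where $\chi_D$ is the indicator function of $D$. Every point of $H_j$ has $\mu$-measure at least $a_j$. For every Borel set $A$,
\begin{equation}\label{eq:zero}
P[X\in A,\ Y=0]=\mu(A\setminus D)=p\lambda(A),
\end{equation}
and in particular $\mu\{\eta=0\}=p$.

\subsection{Absence of consistency of the $k$-NN rule under $(\mu,\eta)$}\label{ss:absence}
Fix $j\in J$ and write $n=n_j$. For $x\in\Omega$, let $C(x)$ be the closed ball about $x$ of radius $\rho(x,H_j)$. Consider two events.
\begin{enumerate}
\item[(i)] Fewer than $k_n$ terms of the sample fall in $C(x)$. The ball contains a point of $H_j$, so $\mu(C(x))\geq a_j$. By \eqref{eq:nj}, this event has probability less than $1/j$.
\item[(ii)] Some term of the sample with label $0$ falls in $C(x)$. By \eqref{eq:zero} and the union bound, this event has probability at most $n\lambda(C(x))$.
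\end{enumerate}
If neither event occurs, then, however ties are broken, the $k_n$ nearest neighbours of $x$ lie in $C(x)$ and all have label $1$. Consequently,
\[P[g_n(x)=1]\geq1-\frac1j-n\lambda(C(x)).\]
By Fubini's theorem, $\int\lambda(C(x))\,d\lambda(x)=q(\lambda,H_j)$. Using \eqref{eq:zero} and then \eqref{eq:q}, we get
\begin{align*}
\E\,\ell(g_n)\geq P[g_n(X)=1,\ Y=0]&=p\int P[g_n(x)=1]\,d\lambda(x)\\
&\geq p\left(1-\frac1j-n\,q(\lambda,H_j)\right)\geq p\left(1-\frac2j\right).
\end{align*}
Since $J$ is infinite and $n_j\geq j$, it follows that $\limsup_n\E\,\ell(g_n)\geq p$. Theorem \ref{th:main} is proved. \qed

\begin{rmrk}
The proof in \cite{pestov} also shows that a subsequence of the classifiers converges in probability to the constant $1$. The same is true here. We have just seen that $P[g_{n_j}(X)=1,\ Y=0]\to p$ along $J$. Each $z\in D$ is an atom of $\mu$, so with probability tending to one it occurs at least $k_n$ times in the sample, and then $g_n(z)=1$. By dominated convergence, $P[g_n(X)=1,\ Y=1]\to1-p$.
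\end{rmrk}

\section{The $1$-nearest neighbour classifier and other voting rules}\label{s:1NN}

Theorem \ref{th:main} does not require $k_n\to\infty$. Taking $k_n=1$, we recover the observation of \cite{pestov} that the Cover--Hart bound \cite{CH}, by which the asymptotic error of the $1$-NN rule is at most twice the Bayes error, fails in every complete separable space that is not sigma-finite dimensional. As $p$ is arbitrary, the upper limit of the expected error can be made as close to $1$ as we wish while the Bayes error is zero.

Finally, the only property of $g_n$ used in Subsection \ref{ss:absence} is that it returns $1$ when all the $k_n$ nearest neighbours have label $1$. So the conclusion of Theorem \ref{th:main} holds, with one and the same $(\mu,\eta)$, for every rule with this property. This includes weighted votes among the $k_n$ nearest neighbours, and the $k$-NN rule in which $k\leq k_n$ is chosen in any way from the sample and the point to be classified.

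\end{document}
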